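# Beyond NTK with Nearly Linear Samples: A Mean-Field Analysis of Vanilla Gradient Descent with Polylogarithmic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahankali et al. (2023) proved that unmodified projected gradient flow on a two-layer network learns a single-index function with an unknown even quartic link from $d^{3.1}$ samples, where kernel methods need about $d^4$. Their network has width above $d^4$ and reaches loss $(\log\log d)^{-2}$. They asked whether nearly linear samples suffice and whether the error can be made arbitrarily small. We answer both questions for the same network, initialization and algorithm. With $n$ samples and width $m$, the flow reaches loss $\tilde O(d/n+1/m)$ in time $O(\log d)$, whenever $n/d$ and $m$ lie between polylogarithmic and polynomial in $d$. With label noise, the term $d/n$ is optimal up to logarithms. For polynomial activations of any fixed degree with nonzero even coefficients, we show that $\tilde O(d)$ samples and polylogarithmic width give loss $o(1)$. This makes the separation from kernel methods an arbitrarily large power of $d$. All guarantees extend to projected gradient descent with step size $n^{-1/2}$.

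## 1 Introduction

Neural networks are trained by gradient descent on non-convex losses, and the number of samples this requires is known in few cases. The neural tangent kernel (NTK) theory of Jacot et al. (2018) proves convergence, but only in a regime where the network is a kernel method. Such methods need about $d^k$ samples for a degree-$k$ target in dimension $d$, even if the target depends on a single direction.

Nearly linear sample sizes are known for training procedures adapted to the analysis. Lee et al. (2024) and Zhang et al. (2025), for example, first learn the hidden directions and then fit the output layer in a separate stage.

The mean-field approach (Chizat and Bach, 2018; Mei et al., 2018) instead follows all neurons as they interact. Mahankali, HaoChen, Dong, Glasgow and Ma (2023) used it to show that plain projected gradient flow learns a direction and an unknown link function together, from $d^{3.1}$ samples. Later work compares finite and infinite networks over longer times (Glasgow et al., 2025; Glasgow and Bruna, 2026) or treats other targets (Zhou et al., 2026). To our knowledge, none of it lowers the exponent $3$ in this problem.

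In this paper we lower it to $1$. The table compares the two results for quartic activations. Here $\gamma_2,\gamma_4$ are the ratios between the Legendre coefficients of the link and those of the activation.

| | Mahankali et al., Theorem 3.4 | Our Theorem 3.4(b) |
|---|---|---|
| Loss | $(\log\log d)^{-2}$ | any $\epsilon\ge 1/\mathrm{poly}(d)$ |
| Samples | $d^{\mu}$ with $\mu>3$ | $\tilde O(d/\epsilon)$ |
| Width | $d^{2.5+\mu/2}$ | $\tilde O(1/\epsilon)$ |
| Links | $\gamma_2$ small, $1.1\gamma_2^2\le\gamma_4\lesssim\gamma_2^2$ | $\gamma_2^2<\gamma_4<\gamma_2$ |
| Labels | exact | exact or noisy |

Our condition on the link is the whole interior of the region that the network can represent. We also prove that the loss tends to zero for activations of higher degree, though without a rate.

The proof has two new parts. First, we show that the one-dimensional population dynamics converge globally in every degree. Descartes' rule of signs shows that each non-optimal stationary state has a repelling atom, and an algebraic argument shows that the flow cannot drift forever among such states.

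Second, we control the sampling noise only where the neurons can go. With $n\approx d$ the empirical gradient is not uniformly accurate, and even its typical error is far larger than the initial signal $d^{-1/2}$. We show that all neurons stay in a set of polylogarithmic Gaussian width, which can be built without looking at any one chosen sample. A variant of this set can be built without looking at the signs of the inputs along the hidden direction. These two sets give the noise bounds we need.

## 2 Preliminaries and Notations

We write $\mathbb S$ and $\mathbb B$ for the unit sphere and ball of $\mathbb R^d$, $|\cdot|$ for the Euclidean norm, and $\ell=\log d$. Inputs $x$ are uniform on $\sqrt d\,\mathbb S$, and $\|f\|^2=\mathbb E f(x)^2$. Mahankali et al. use unit inputs, which only rescales the argument of the activation.

Constants $C,c>0$ and those in $O(\cdot)$ depend only on the parameters $p,c_1,A$ below, and may change between lines. The dimension $d$ is large in terms of these parameters. The notation $\tilde O$ hides powers of $\ell$. "With high probability" means with probability at least $1-e^{-c\ell^2}$.

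**Legendre Polynomials.** Let $P_k$ be the degree-$k$ Legendre polynomial in dimension $d$, with $P_k(1)=1$. Let $H_k(t)$ be the positive multiple of $P_k(t/\sqrt d)$ with $\mathbb E H_k(u\cdot x)^2=1$ for $u\in\mathbb S$. For bounded degrees we use these standard facts (Atkinson and Han, 2012).

- **(F1)** $\mathbb E[H_k(u\cdot x)H_l(u'\cdot x)]=\mathbf 1_{k=l}P_k(u\cdot u')$.
- **(F2)** $P_k$ has the parity of $k$, and $|P_k|\le1$ on $[-1,1]$. The coefficients of $P_k(t)-t^k$ are $O(1/d)$, and those of $H_k$ are $O(1)$.
- **(F3)** If $\rho$ is invariant under the orthogonal maps fixing $q\in\mathbb S$, then $\mathbb E_{u'\sim\rho}P_k(u\cdot u')=P_k(q\cdot u)\,\mathbb E_{u'\sim\rho}P_k(q\cdot u')$.
- **(F4)** $P_k'(u\cdot u')$ is a positive semidefinite kernel on $\mathbb S$. Indeed, $P_k'$ is a nonnegative multiple of a Legendre polynomial in dimension $d+2$.

**Gaussian Width.** For a bounded set $S$ let $\mathcal W(S)=\mathbb E\sup_{u\in S}|\mathsf g\cdot u|$, where $\mathsf g$ is a standard Gaussian vector. We write $\operatorname{aco}S$ for the closed convex hull of $S\cup(-S)$. Then $\mathcal W(\operatorname{aco}S)=\mathcal W(S)$ and $\mathcal W(S+S')\le\mathcal W(S)+\mathcal W(S')$.

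## 3 Main Results

*Target function.* We observe $n$ independent pairs $(x_i,y_i)$ with $y_i=h(q\cdot x_i)+\zeta_i$. The unit vector $q$ and the even link $h$ are unknown. The noise $\zeta_i$ is centered and independent of $x_i$, and may be zero.

*Two-layer neural networks.* A distribution $\rho$ on $\mathbb S$ defines $f_\rho(x)=\mathbb E_{u\sim\rho}\sigma(u\cdot x)$. The network has width $m$ if $\rho$ is uniform on $m$ neurons. Fix $p\ge2$, put $K=\lfloor p/2\rfloor$, and write
$$\sigma=\sum_{k\le p}\sigma_kH_k,\qquad h=\sum_{k\le p,\ k\text{ even}}\gamma_k\sigma_kH_k .$$
The coefficients may depend on $d$, subject to the following bounds with a constant $c_1\ge 1$.

**Assumption 3.1.**

1. $|\sigma_k|\le c_1$ for all $k$, and $|\sigma_k|\ge1/c_1$ for $k=2,4,\dots,2K$.
2. For some random variable $w^\star\in[-1,1]$, we have $\gamma_k=\mathbb EP_k(w^\star)$ for all even $k\le p$.
3. $\gamma_2\ge1/c_1$, and the noise has sub-Gaussian norm at most $c_1$.

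Item 1 holds for every Legendre truncation of ReLU. By (F1) and (F3), item 2 says exactly that some infinite-width network equals the target. For rates we make one more assumption.

**Assumption 3.2.** $p=4$, $\gamma_4-\gamma_2^2\ge1/c_1$ and $\gamma_2-\gamma_4\ge1/c_1$.

For large $d$ this implies item 2 (Mahankali et al., Lemma 3.1). The setting of that paper satisfies both assumptions after $\sigma$ and $h$ are multiplied by a common factor, which only rescales time and loss. We require the odd coefficients of $\sigma$ to be bounded; their finite-sample proofs take these to be zero.

*Losses and projected gradient flow.* Let
$$L(\rho)=\tfrac12\mathbb E\big(f_\rho(x)-h(q\cdot x)\big)^2,\qquad \widehat L(\rho)=\frac1{2n}\sum_{i=1}^n\big(f_\rho(x_i)-y_i\big)^2 .$$

**Population, Infinite-Width Dynamics.** A particle started at $\chi$ follows
$$\dot u=-(I-uu^\top)\,\mathbb E\big[(f_{\rho_t}(x)-y)\,\sigma'(u\cdot x)\,x\big],$$
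where $\rho_t$ is the law of the particle at time $t$ when $\chi$ is uniform on $\mathbb S$.

**Empirical, Finite-Width Dynamics.** The neurons start at independent uniform points $\chi_1,\dots,\chi_m\in\mathbb S$. With $\hat\rho_t$ their empirical distribution, they follow
$$\dot u_j=-(I-u_ju_j^\top)\,\frac1n\sum_{i=1}^n\big(f_{\hat\rho_t}(x_i)-y_i\big)\,\sigma'(u_j\cdot x_i)\,x_i .\tag{3.1}$$

**Theorem 3.3 (Population, infinite-width dynamics).** *Suppose Assumption 3.1 holds. There is $\lambda=2\sigma_2^2\gamma_2+O(1/d)$ such that, with $T_2=\ell/(2\lambda)$:*

*(a) $L(\rho_{T_2+\log\ell})\le\beta_d$, for a sequence $\beta_d\to0$ that depends only on $p$ and $c_1$.*

*(b) Under Assumption 3.2, $L(\rho_t)\le Ce^{-c_0(t-T_2)}$ for all $t\ge T_2$, where $C,c_0>0$ depend only on $c_1$.*

**Theorem 3.4 (Empirical, finite-width dynamics).** *Suppose Assumption 3.1 holds and fix $A\ge2$. There is a constant $C_*$ such that, if*
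$$d\,\ell^{2C_*}\le n\le d^A\qquad\text{and}\qquad \ell^{2C_*}\le m\le d^A,$$
*then the following hold with high probability.*

*(a) $L(\hat\rho_{T_2+\log\ell})\le2\beta_d+\ell^{C_*}(d/n+1/m)=o(1)$.*

*(b) Under Assumption 3.2, for all $t$ between $T_2$ and $T_*=T_2+A\ell/c_0$,*
$$L(\hat\rho_t)\le Ce^{-c_0(t-T_2)}+\ell^{C_*}\Big(\frac dn+\frac1m\Big).$$
*In particular, $L(\hat\rho_{T_*})=\tilde O(d/n+1/m)$.*

**Projected Gradient Descent.** One step adds $\eta$ times the right side of (3.1) to each neuron and then normalizes it.

**Theorem 3.5 (Projected gradient descent).** *For any $0<\eta\le n^{-1/2}$, Theorem 3.4 holds with $\hat\rho_t$ replaced by the network after $\lfloor t/\eta\rfloor$ steps.*

The next result shows how these guarantees compare with what is possible. Part (a) is due to Mahankali et al., and the other two parts are routine.

**Proposition 3.6 (Lower bounds).** *Suppose Assumption 3.1 holds.*

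*(a) If $n\le c\,d^{2K}\ell^{-2K-2}$, then with probability at least $1/2$ every estimator $\sum_i a_i\mathsf k(x_i,\cdot)$ built from a given inner product kernel $\mathsf k$ has loss at least $c$.*

*(b) With standard Gaussian label noise, every estimator has expected loss at least $c\min(1,d/n)$ for some $q$, even if $h$ is known.*

*(c) Every network of width $m$ has $L\ge\frac12\sigma_2^2(1-\gamma_2)^2\big(\frac1{m+1}-\frac1d\big)$.*

Thus the network needs $\tilde O(d)$ samples where kernels need $\tilde\Omega(d^{2K})$. In Theorem 3.4(b), the term $d/n$ is sharp up to logarithms for noisy labels, and so is the term $1/m$ for $m\le d/4$.

## 4 Analysis of Population Dynamics

This section gives the steps toward Theorem 3.3. The proofs are in Appendix A.

### 4.1 Symmetry of the Population Dynamics

The reduction in this subsection is that of Mahankali et al. (Section 4.1). For a neuron $u$ write $w=q\cdot u$. Put $\kappa=\sum_k\sigma_k^2P_k'$ and $g=\sum_{k\text{ even}}\sigma_k^2\gamma_kP_k$. By (F1), the population velocity of $u$ is the average over $u'\sim\rho_t$ of
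$$\begin{aligned}F(u,u')&=(I-uu^\top)\,\mathbb E\big[(y-\sigma(u'\cdot x))\sigma'(u\cdot x)x\big]\\&=(I-uu^\top)\big[g'(w)q-\kappa(u\cdot u')u'\big].\end{aligned}\tag{4.1}$$

The target and $\rho_0$ are invariant under the orthogonal maps sending $q$ to $\pm q$, so $\rho_t$ is too. For $k=2,4,\dots,2K$ let $D_{k,t}=\mathbb E_{\rho_t}P_k(w)-\gamma_k$, and let $D_t$ be the vector of these numbers. Put $V_t=\sum_k\sigma_k^2D_{k,t}P_k$. Then (F1) and (F3) give
$$F_t(u):=\mathbb E_{u'\sim\rho_t}F(u,u')=-V_t'(w)(q-wu),\qquad L(\rho_t)=\frac12\sum_k\sigma_k^2D_{k,t}^2 .\tag{4.2}$$
Hence $\dot w=v_t(w):=-(1-w^2)V_t'(w)$. We write $w_t(\iota)$ for the solution started at $\iota$, and $w_t$ for this solution when $\iota=q\cdot\chi$ is random.

### 4.2 Analysis of One-Dimensional Population Dynamics

Until time $T_2$ the particles grow at a nearly common rate, and they do not clump together.

**Lemma 4.1 (Escape from initialization).** *There is $\lambda=2\sigma_2^2\gamma_2+O(1/d)$ such that:*

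1. *$|v_t'(w)-\lambda|\le C(w^2+\mathbb Ew_t^2)$ for all $t$ and $|w|\le1$.*
2. *$|w_t(\iota)|\le C_0e^{\lambda t}|\iota|$ for $t\le T_2$, with a constant $C_0\ge1$.*
3. *$\mathbb P(w_{T_2}\in J)\le R^{-2}+e^{CR^2}|J|$ for every interval $J$ and $R\ge1$.*

After $T_2$ we pass to the limit $d\to\infty$ in the variable $s=w^2$. Fix $\alpha_1,\dots,\alpha_K>0$ and a probability measure $\nu$ on $[0,1]$. For a probability measure $\mu$ on $[0,1]$ define
$$E_r(\mu)=\int s^r\,d(\mu-\nu),\qquad \mathcal L(\mu)=\frac12\sum_{r=1}^K\alpha_rE_r^2,\qquad U_\mu(s)=\sum_{r=1}^Kr\alpha_rE_rs^{r-1}.$$
The *limit flow* $\mu_t$ transports mass with velocity $b_{\mu_t}$, where $b_\mu(s)=-4s(1-s)U_\mu(s)$.

Call $\mu$ *spurious* if $b_\mu$ vanishes on its support and $\mathcal L(\mu)>0$. Such a measure consists of at most $K-1$ atoms in $(0,1)$, and possibly atoms at $0$ and $1$.

**Lemma 4.2 (A repelling atom).** *Every spurious $\mu$ has an atom $s_0$ with $b_\mu'(s_0)>0$.*

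This alone does not prove convergence. The flow might move along a continuum of spurious measures whose repelling atom keeps changing. The next lemma rules that out.

**Lemma 4.3 (Finiteness).** *Only finitely many spurious measures have a given list of atom masses.*

**Lemma 4.4 (Global convergence).** *If $\mu_0$ has no atoms, then $\mathcal L(\mu_t)\to0$.*

For an exponential rate we need the limit to be non-degenerate. The proof uses the potential function introduced by Mahankali et al.

**Lemma 4.5 (Non-degenerate limit).** *Let $K=2$ and $(\int s\,d\nu)^2<\int s^2d\nu<\int s\,d\nu$. If $\mu_0$ has no atoms, then every limit point of $\mu_t$ has at least two support points in $(0,1)$.*

## 5 Analysis of Empirical, Finite-Width Dynamics

The proofs for this section are in Appendix B. Take $T=T_2+\log\ell$ for part (a) of Theorem 3.4, and $T=T_*$ for part (b). Let $\omega_t=C_0\ell e^{\lambda t}/\sqrt d$, and define $T_1$ by $\omega_{T_1}=\ell^{-5}$. Then $0\le T_2-T_1\le C\log\ell$. Since $|D_t|\le C$, and by Theorem 3.3(b) for part (b),
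$$T\le C\ell,\qquad\int_{T_1}^T|D_t|\,dt\le C\log\ell .\tag{5.1}$$

**Truncated Dynamics.** We analyze a truncated flow and then show that the truncation is never active. Let $B\ge\ell^{p+1}$ be a power of $\ell$. Let $\tau$ be a smooth function with $\tau(t)=t$ on $[-B,B]$, $|\tau(t)|\le\min(|t|,2B)$ and $|\tau'|,|\tau''|\le C$. Put
$$\psi(u,u';x,y)=\big(\tau(y)-\sigma(\tau(u'\cdot x))\big)\,\sigma'(\tau(u\cdot x)),$$
$$N(u,u')=(I-uu^\top)\frac1n\sum_{i=1}^n\Big(\psi(u,u';x_i,y_i)\,x_i-\mathbb E[\psi(u,u';x,y)\,x]\Big).$$
Let $N^{(i)}$ be $N$ with the $i$-th summand removed. As a function of the two scalars $u\cdot x$ and $u'\cdot x$, $\psi$ and its first two derivatives are bounded by $M=CB^{2p}$. Set
$$\delta=M\ell\sqrt{d/n},\qquad \mathcal E=\delta+\ell/\sqrt m .$$

Lipschitz curves $u_1,\dots,u_m:[0,T]\to\mathbb S$ form an *admissible path* if $u_j(0)=\chi_j$ and, for almost every $t$,
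$$\dot u_j=\frac1m\sum_k(F+N)(u_j,u_k)+\xi_j,\qquad|\xi_j|\le\delta/\sqrt d .\tag{5.2}$$
The slack $\xi_j$ will absorb the truncation bias and the discretization error. Each high-probability statement below holds for all admissible paths at once.

The constants are chosen in this order. Lemma 5.2 gives a power $\Gamma$ of $\ell$ that does not depend on $B$. We then take $B=\Gamma\ell^{p+1}$. Finally we take $C_*$ so large that $\mathcal E$ is below each fixed negative power of $\ell$ that the proofs require. In particular $\Gamma\delta\le1/8$.

**Coupling Between Empirical and Population Dynamics.** Let $\bar u_j(t)$ be the population particle started at $\chi_j$, and let $\bar w_j=q\cdot\bar u_j$. For an admissible path put
$$\Delta(t)=\max_j\sup_{s\le t}|u_j(s)-\bar u_j(s)|,\qquad S_t=\{u_j(s):j\le m,\ s\le t\}.$$

**Lemma 5.1 (Concentration).** *With high probability, $N$ and all $N^{(i)}$ are bounded by $\delta$ and $\delta$-Lipschitz on $\mathbb S\times\mathbb S$. Also, for all $t\le T$, $j\le m$ and $0\le r\le p$, we have $|\bar w_j(t)|\le\omega_t$ and*
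$$\Big|\frac1m\sum_k\bar u_k^{\otimes r}-\mathbb E_{\rho_t}u^{\otimes r}\Big|\le\frac{C\ell}{\sqrt m},\qquad\Big|\frac1m\sum_k\bar w_k\bar u_k^{\otimes r}-\mathbb E_{\rho_t}[w\,u^{\otimes r}]\Big|\le\frac{C\ell\,\omega_t}{\sqrt m}.\tag{5.3}$$

**Trapping the Neurons in a Small Set.** Let $\Pi=I-qq^\top$. Orthogonally to $q$, the field $F$ only rescales the neurons and mixes them with scalar coefficients. New directions can therefore come only from the noise.

**Lemma 5.2 (Inclusion).** *There is $\Gamma=\ell^C$, independent of $B$, with the following property. On the event of Lemma 5.1, if $\Delta(t)\le1/\ell$, then*
$$\Pi S_t\subset Z+\operatorname{aco}\big(\Gamma\,\Pi N(S_t\times S_t)\big)+d^{-1/2}\mathbb B,\qquad Z=\Gamma\operatorname{aco}\{\Pi\chi_1,\dots,\Pi\chi_m\}.$$

The mixing coefficients depend on the data in a complicated way, but they do not appear in this inclusion. Since $\Gamma\Pi N$ is a contraction, the inclusion confines $S_t$.

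**Lemma 5.3 (Trapping set).** *Let $X\subset\mathbb S$ and $Y\subset\mathbb R^d$ be compact. Let $\Psi:X\times X\to\mathbb R^d$ be bounded by $1/8$ and $\frac18$-Lipschitz. There is a compact $\mathcal K\subset X$, determined by $(X,Y,\Psi)$, with $\mathcal W(\mathcal K)\le2\mathcal W(Y)+1$. It contains every $S\subset X$ that satisfies $S\subset Y+\operatorname{aco}\Psi(S\times S)$.*

We apply this lemma twice, once with a sample hidden and once with the signs of the $q\cdot x_i$ hidden. Chen et al. (2019) used these two sources of independence to build auxiliary trajectories for phase retrieval. We build sets instead, so we never have to compare two empirical trajectories in the unstable direction $q$.

**Lemma 5.4 (Noise along the path).** *With high probability, whenever $\Delta(t)\le1/\ell$:*

*(a) $|u\cdot x_i|\le C\Gamma\ell$ for all $u\in S_t$ and $i\le n$.*

*(b) If $d^{-1/2}\le r\le1/4$ and $|q\cdot u|\le r$ on $S_t$, then $|q\cdot N(u,u')|\le C\Gamma\ell\,\delta\,r$ for all $u,u'\in S_t$.*

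Part (b) says that the noise along $q$ is a small multiple of the current signal. This gives the coupling bound.

**Lemma 5.5 (Final bound on $\Delta$).** *With high probability, every admissible path has $\Delta(T)\le\ell^C\mathcal E$.*

## 6 Additional Related Works

For a single neuron with a known link, nearly linear sample sizes are well understood. See Ben Arous et al. (2021) for online SGD, and Chen et al. (2019) and Kovačević et al. (2026) for full-batch gradient descent. Han (2025) proves bounds like Lemma 5.4(a) for a broad class of gradient descent iterates, using leave-one-out sequences. In our problem one neuron generally cannot represent the target, and the link is learned through the distribution of the neurons.

The splitting of the coupling error into a local term and a positive semidefinite interaction term is from Glasgow et al. (2025), and is implicit in Mahankali et al. Comparing the growth of the error with that of the signal is an idea that Mahankali et al. credit to Li et al. (2020).

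Glasgow and Bruna (2026) prove coupling bounds for all times, assuming a rate for the population loss. Their bounds carry a factor $\exp(C\int\sqrt{L(\rho_t)}\,dt)$, which is an unspecified power of $d$ here. Zhou et al. (2026) learn orthogonal multi-index targets from standard initialization, using a slightly modified flow, $d^{3+c}$ samples and width at least $d^3$.

The sign-counting tools behind Lemma 4.2 are classical in the theory of moment problems (Karlin and Studden, 1966).

## 7 Conclusion

Unmodified projected gradient descent learns these single-index targets from $\tilde O(d)$ samples with polylogarithmic width. In the quartic case it reaches any inverse-polynomial error. This settles two of the three questions raised by Mahankali et al.

Their remaining question, about ReLU, stays open. We cover its polynomial truncations, but Lemma 4.3 uses the polynomial structure. We also have no rate beyond the quartic case, and we have not optimized the powers of $\log d$.

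## A Proofs for Population Dynamics

### A.1 Proof of Lemma 4.1

Let $\lambda=\sum_k\sigma_k^2(\gamma_k-P_k(0))P_k''(0)$, summed over $k=2,4,\dots,2K$. By (F2), $\lambda=2\sigma_2^2\gamma_2+O(1/d)$. The polynomial $v_t'$ is even with bounded coefficients, and
$$v_t'(0)=-\sum_k\sigma_k^2D_{k,t}P_k''(0)=\lambda+O(\mathbb Ew_t^2).$$
This proves item 1.

Since $v_t(0)=0$, item 1 gives $\frac d{dt}\log|w_t(\iota)|\le\lambda+C(w_t(\iota)^2+\mathbb Ew_t^2)$. Let $t_0$ be the largest $t\le T_2$ with $\int_0^t\mathbb Ew_s^2\,ds\le1$, and consider $t\le t_0$.

As long as $\int_0^tw_s(\iota)^2ds\le1$, we have $|w_t(\iota)|\le Ce^{\lambda t}|\iota|$, and so this integral is at most $Ce^{2\lambda t}\iota^2$. If the integral reaches $1$, then $e^{\lambda t}|\iota|\ge c$ from then on, and the same bound follows from $|w|\le1$. So item 2 holds up to $t_0$.

It follows that $\int_0^{t_0}\mathbb Ew_s^2\,ds\le Ce^{2\lambda t_0}/d$, which forces $t_0\ge T_2-C$. The bound $|v_t(w)|\le C|w|$ covers the remaining time.

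For $|\iota|\le R/\sqrt d$, items 1 and 2 give
$$\partial_\iota w_{T_2}(\iota)=\exp\int_0^{T_2}v_t'(w_t(\iota))\,dt\ge\sqrt d\,e^{-CR^2}.$$
The density of $q\cdot\chi$ is at most $C\sqrt d$, and $\mathbb P(|q\cdot\chi|>R/\sqrt d)\le R^{-2}$. Item 3 follows. ∎

### A.2 Proof of Lemma 4.2

Write $U=U_\mu$, which is a nonzero polynomial. Let $s_1<\dots<s_k$ be the atoms in $(0,1)$, and let $a_0,a_1\in\{0,1\}$ indicate atoms at $0$ and $1$. Suppose no atom is repelling. Then
$$U(s_i)=0,\quad U'(s_i)\ge0,\qquad U(0)\ge0\ \text{ if }a_0=1,\qquad U(1)\le0\ \text{ if }a_1=1.\tag{A.1}$$
Let $Q(s)=s^{a_0}(1-s)^{a_1}\prod_i(s-s_i)^2$. Its degree is $I=2k+a_0+a_1\ge1$.

**Case $I>K$.** Here $\deg U\le I-2$, so the residues of $U/Q$ sum to zero. By (A.1), all poles are at most simple and all residues are nonnegative. So every residue vanishes and $Q$ divides $U$. This forces $U=0$, a contradiction.

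**Case $I\le K$.** Put $\varsigma=1$ if $a_0=1$, and $\varsigma=-1$ otherwise. For $\vartheta>0$, the polynomial $U+\vartheta Q'$ has degree at most $K-1$ and satisfies (A.1) with strict inequalities. It therefore takes alternating signs at $I$ increasing points of $(0,1)$, starting with $\varsigma$.

By Descartes' rule, its coefficients, in order of increasing degree, contain an alternating subsequence of length $I$ starting with $\varsigma$. (If the lowest nonzero coefficient has sign $-\varsigma$, there is one more positive root, and hence one more sign change.) Letting $\vartheta\to0$, we find $1\le r_1<\dots<r_I\le K$ with
$$\varsigma(-1)^{j-1}E_{r_j}(\mu)\ge0\qquad(1\le j\le I).\tag{A.2}$$

By counting dimensions, some nonzero $R(s)=\theta_0+\sum_{j=1}^I\theta_js^{r_j}$ is divisible by $Q$. If $a_0=1$, then $\theta_0=0$. So $R$ has at most $I+1-a_0$ terms, and it inherits $I-a_0$ positive roots from $Q$, counted with multiplicity. By Descartes' rule, these terms are all nonzero and alternate in sign, and there are no further positive roots.

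Choose the sign of $R$ so that its lowest term is positive. Then $R\ge0$ on $[0,1]$, it vanishes there exactly on $\operatorname{supp}\mu$, and $\theta_j$ has sign $\varsigma(-1)^{j-1}$ for $j\ge1$. By (A.2),
$$0\le\sum_{j=1}^I\theta_jE_{r_j}(\mu)=\int R\,d(\mu-\nu)=-\int R\,d\nu\le0 .$$
Hence all $E_{r_j}(\mu)$ vanish, and $\nu$ is supported on $\operatorname{supp}\mu$.

This support has at most $I$ positive points. Generalized Vandermonde matrices with distinct positive nodes are nonsingular, again by Descartes' rule. So $\mu=\nu$, which contradicts $\mathcal L(\mu)>0$. ∎

### A.3 Proof of Lemma 4.3

There are finitely many ways to choose which atoms sit at $0$ and $1$. Fix one, and let $\pi_1,\dots,\pi_k>0$ be the remaining masses, with $k\le K-1$. If these sit at $\mathbf s=(s_1,\dots,s_k)$, then $E_r=\sum_i\pi_is_i^r+\text{const}$. Write $U_{\mathbf s}$ for the resulting polynomial.

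The positions solve $U_{\mathbf s}(s_i)=0$ for $i\le k$. A bounded algebraic subset of $\mathbb C^k$ is finite, so it suffices to show that the complex solutions are bounded.

Suppose instead that along a sequence of solutions $R=\max_i|s_i|\to\infty$ and $\mathbf s/R\to\mathbf t$. Let $k'\ge1$ be the number of distinct nonzero values among the $t_i$, and put $\varphi_r=\sum_i\pi_it_i^r$. The total mass at each value is positive. By the Vandermonde determinant, $\varphi_r\ne0$ for some $r$ with $K-k'<r\le K$.

The coefficient of $z^{r-1}$ in $U_{\mathbf s}(Rz)$ is $r\alpha_r(\varphi_r+o(1))R^{2r-1}$. So the coefficients with $r\le K-k'$ are negligible compared with the largest one. Divide by the largest modulus and pass to a convergent subsequence.

The limit is a nonzero polynomial of degree at most $K-1$ that is divisible by $z^{K-k'}$. It therefore has at most $k'-1$ nonzero roots. But it vanishes at every $t_i$, a contradiction. ∎

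### A.4 Proof of Lemma 4.4

We metrize weak convergence by the Wasserstein distance $W_1$. Along the flow,
$$-\frac d{dt}\mathcal L(\mu_t)=\mathcal D(\mu_t):=4\int s(1-s)U_{\mu_t}(s)^2\,d\mu_t .$$
The function $\mathcal D(\mu_t)$ is integrable and Lipschitz in $t$, so it tends to $0$. Suppose $\lim\mathcal L(\mu_t)>0$. Then every limit point of $\mu_t$ is spurious. Let $\mu$ be a limit point with the largest number of atoms.

**The flow converges to $\mu$.** Strictly between each two consecutive atoms of $\mu$, choose a closed interval $J$ of positive length on which $U_\mu\ne0$. Let $\phi_J$ be a smooth function equal to $0$ left of $J$ and to $1$ right of $J$. When $\mu_t$ is close enough to $\mu$, $|U_{\mu_t}|$ is bounded below on each $J$, and so
$$\Big|\frac d{dt}\int\phi_J\,d\mu_t\Big|\le C_\mu\,\mathcal D(\mu_t).\tag{A.3}$$

Suppose $\mu_t\not\to\mu$, and let $r>0$ be small. There are times $t_i<t_i'$ tending to infinity such that $\mu_{t_i}\to\mu$ and $t_i'$ is the first time after $t_i$ with $W_1(\mu_{t_i'},\mu)=r$. Let $\mu^r$ be a limit point of $\mu_{t_i'}$. By (A.3) and the integrability of $\mathcal D$, we have $\int\phi_J\,d\mu^r=\int\phi_J\,d\mu$ for every $J$.

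For small $r$, the measure $\mu^r$ has mass in each component of $[0,1]\setminus\bigcup J$. By the choice of $\mu$, it has exactly one atom in each component and no other mass. So its atom masses equal those of $\mu$. Different $r$ give different spurious measures, contradicting Lemma 4.3.

**Convergence to $\mu$ is impossible.** Let $X_t(a)$, $0<a<1$, be the quantile function of $\mu_t$. The flow preserves order and $\mu_0$ has no atoms. So each $X_t(a)$ is a trajectory in $(0,1)$, and $X_t$ is strictly increasing in $a$.

Let $s_0$ be the atom from Lemma 4.2. There are $a<a'$ such that $X_t(a)$ and $X_t(a')$ both tend to $s_0$. For large $t$ we have $b_{\mu_t}'>0$ on a fixed neighborhood of $s_0$. So the positive gap $X_t(a')-X_t(a)$ is eventually increasing and cannot tend to $0$. ∎

### A.5 Proof of Lemma 4.5

The vector $(E_1,E_2)$ solves a linear system whose time-dependent coefficients are all nonpositive:
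$$\dot E_r=-4r\int s^r(1-s)(\alpha_1E_1+2\alpha_2E_2s)\,d\mu_t .$$
So the system for $(E_1,-E_2)$ has nonnegative off-diagonal entries. It therefore preserves both the nonnegative and the nonpositive quadrant. If $E_2$ ever vanishes, the solution is in one of them from then on. Hence either $E_2\le0$ for all large $t$, or $E_2\ge0$ for all large $t$.

Let $\Phi(s)=\log\frac s{1-s}$. For quantile levels $a<a'$,
$$\frac d{dt}\big[\Phi(X_t(a'))-\Phi(X_t(a))\big]=-8\alpha_2E_2\,\big(X_t(a')-X_t(a)\big).$$
So these positive gaps are eventually all nondecreasing, or eventually all nonincreasing.

By Lemma 4.4, a limit point $\mu$ has the first two moments of $\nu$. It thus has mass in $(0,1)$ and positive variance. Suppose it has only one support point $s_0$ in $(0,1)$. Then it also has an atom at $0$ or $1$.

Along a sequence of times, the gap between two levels belonging to $s_0$ tends to $0$. The gap between one of them and a level belonging to the endpoint tends to infinity. These contradict the two alternatives respectively. ∎

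### A.6 Proof of Theorem 3.3

Take any sequence of instances with $d\to\infty$. After passing to a subsequence, $\sigma_{2r}^2\to\alpha_r>0$, the law of $(w^\star)^2$ tends to some $\nu$, and the law of $w_{T_2}^2$ tends to some $\mu_0$. By item 3 of Lemma 4.1, $\mu_0$ has no atoms.

By (F2), the velocity $2w\,v_t(w)$ of $s=w^2$ is a polynomial in $s$ and the moments of $s$. Its coefficients converge to those of the limit flow. Grönwall's inequality then shows that, for each fixed $t$, the law of $w_{T_2+t}^2$ tends to $\mu_t$ and $L(\rho_{T_2+t})\to\mathcal L(\mu_t)$.

**(a)** The loss is nonincreasing, so Lemma 4.4 gives $L(\rho_{T_2+\log\ell})\to0$ along the subsequence. The original sequence was arbitrary, so the convergence is uniform over instances.

**(b)** If the claim fails, there are instances with $d\ge i$ that violate it for $(C,c_0)=(i,1/i)$. It suffices to prove it with fixed constants along a subsequence as above.

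Let $G_t$ be the matrix with entries $\mathbb E[(1-w_t^2)P_k'(w_t)P_l'(w_t)]$, $k,l\in\{2,4\}$. By (4.2),
$$\dot L=-\mathbb E[(1-w_t^2)V_t'(w_t)^2]\le-c\,\lambda_{\min}(G_t)L,\qquad\|\dot G_t\|_{\rm op}\le C\sqrt L .$$
For fixed $t$, the matrix $G_{T_2+t}$ tends to $\int s(1-s)(2,4s)^\top(2,4s)\,d\mu_t$. By Lemma 4.5, this matrix is positive definite at a limit point of $\mu_t$. Let $3g_0$ be its least eigenvalue there.

For any $\vartheta>0$ we can therefore fix $t^*$ such that, for all large $d$ in the subsequence, $\lambda_{\min}(G)\ge2g_0$ and $L\le\vartheta$ at time $T_2+t^*$. While $\lambda_{\min}(G)\ge g_0$, the loss decays at rate $cg_0$, so $G$ moves by at most $C\sqrt\vartheta/g_0$ in total. For small $\vartheta$ this is less than $g_0$. Hence the decay continues forever. On $[T_2,T_2+t^*]$ the loss is bounded, which completes the proof. ∎

## B Proofs for Finite-Sample and Finite-Width Dynamics

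### B.1 Proof of Lemma 5.1

Let $u,u',a,b\in\mathbb B$. Consider $\psi\cdot(a\cdot x)$ and its derivatives in direction $b$ with respect to $u$ or $u'$. These variables have sub-exponential norm at most $CM$, and they are $CMd^{3/2}$-Lipschitz in $(u,u',a,b)$.

Apply Bernstein's inequality on an $n^{-2}$-net of $\mathbb B^4$, which has $e^{Cd\ell}$ points. With probability $1-e^{-d}$, all their empirical means are within $CM\sqrt{d\ell/n}$ of their expectations.

The factor $I-uu^\top$ is bounded and $2$-Lipschitz. A single summand of $N$ has norm at most $2M\sqrt d/n$ and Lipschitz constant at most $CMd/n$. This proves the claims about $N$ and $N^{(i)}$.

Next, $\mathbb P(|q\cdot\chi|>\ell/\sqrt d)\le2e^{-c\ell^2}$. So Lemma 4.1 gives $|\bar w_j(t)|\le\omega_t$ for $t\le T_2$, and afterwards $\omega_t\ge1$.

The mean of $m$ independent copies of a random vector of norm at most $b$ is, with high probability, within $Cb\ell/\sqrt m$ of its expectation. This follows from its second moment and the bounded differences inequality. Apply it to $\bar u_k^{\otimes r}$ and to $\bar w_k\bar u_k^{\otimes r}\mathbf 1\{|q\cdot\chi_k|\le\ell/\sqrt d\}$, on a time grid of spacing $d^{-A-1}$. The indicator changes the expectation by at most $2e^{-c\ell^2}$. The particles have bounded speed, so (5.3) extends to all $t\le T$. ∎

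### B.2 Proof of Lemma 5.2

Put $z_j=\Pi u_j$, $w_j=q\cdot u_j$ and $\kappa_{jk}=\kappa(u_j\cdot u_k)$. By (4.1) and (5.2),
$$\dot z_j=a_jz_j-\frac1m\sum_k\kappa_{jk}z_k+\frac1m\sum_k\Pi N(u_j,u_k)+\Pi\xi_j,$$
where
$$a_j=\frac1m\sum_k\kappa_{jk}\,u_j\cdot u_k-w_jg'(w_j).$$

We bound $a_j$ at a time $s\le t$. Replacing each $u_k$ by $\bar u_k$ changes it by $O(\Delta)$. By (5.3), replacing the average over $k$ by an expectation over $\rho_s$ changes it by $O(\ell/\sqrt m)$.

By (F2), $zP_r'(z)=rP_r(z)+O(1/d)$ on $[-1,1]$. So by (F3) the resulting quantity is $\sum_{r}r\sigma_r^2D_{r,s}P_r(\bar w_j)+O(1/d)$, summed over even $r\ge2$. Therefore
$$|a_j(s)|\le C\big(|D_s|\min(1,\omega_s^2)+1/\ell\big).$$
By (5.1), the integral of this bound over $[0,T]$ is at most $C\log\ell$. The constant does not depend on $B$.

Along the given path, regard $a_j$ and $\kappa_{jk}$ as known functions of time. Let $\Theta(s,s')$ be the $m\times m$ propagator of the scalar system $\dot\theta_j=a_j\theta_j-\frac1m\sum_k\kappa_{jk}\theta_k$. By (F4) and Lemma D.1, its absolute row sums are at most $\ell^C$. Duhamel's formula gives
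$$z_j(s)=\sum_k\Theta_{jk}(s,0)\Pi\chi_k+\int_0^s\sum_k\Theta_{jk}(s,s')\Big[\frac1m\sum_{k'}\Pi N(u_k,u_{k'})+\Pi\xi_k\Big](s')\,ds' .$$
Take $\Gamma$ to be a power of $\ell$ that exceeds $1+T$ times the bound on the row sums. The three terms then lie in the three stated sets, since $\Gamma\delta\le1$. ∎

### B.3 Proof of Lemma 5.3

Let $\mathcal K_0=X$ and $\mathcal K_{r+1}=X\cap\big(Y+\operatorname{aco}\Psi(\mathcal K_r\times\mathcal K_r)\big)$. By induction, each $\mathcal K_r$ is compact and contains every $S$ as in the statement. Give the empty set width $0$. Lemma D.2 yields
$$\mathcal W(\mathcal K_{r+1})\le\mathcal W(Y)+\tfrac18+\tfrac12\mathcal W(\mathcal K_r).$$
Since $\mathcal W(\mathcal K_0)\le\sqrt d$, the set $\mathcal K=\mathcal K_d$ has the required width. ∎

### B.4 Proof of Lemma 5.4

Since $m\le d^A$, we have $\mathcal W(Z)\le C\Gamma\sqrt\ell$.

**(a)** Fix $i$. We have $\Gamma|N-N^{(i)}|\le2\Gamma M\sqrt d/n\le d^{-1/2}$. So Lemma 5.2 gives
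$$S_t\subset Y+\operatorname{aco}\big(\Gamma\Pi N^{(i)}(S_t\times S_t)\big),\qquad Y=[-1,1]q+Z+2d^{-1/2}\mathbb B .$$

Condition on the initialization and on all samples except the $i$-th. Suppose $N^{(i)}$ obeys the bounds of Lemma 5.1, an event determined by this conditioning. Apply Lemma 5.3 with $X=\mathbb S$ and $\Psi=\Gamma\Pi N^{(i)}$. The resulting set $\mathcal K^{(i)}$ does not depend on $x_i$ and has width at most $C\Gamma\sqrt\ell$. It contains $S_t$ whenever the inclusion above holds.

Write $x_i=\sqrt d\,\mathsf g/|\mathsf g|$. With high probability $|\mathsf g|\ge\sqrt d/2$. By Gaussian concentration, also $\sup_{u\in\mathcal K^{(i)}}|\mathsf g\cdot u|\le\mathcal W(\mathcal K^{(i)})+\ell$ with high probability. A union bound over $i$ proves (a).

**(b)** After rounding $r$ up, it suffices to treat each of the $O(\ell)$ values $r=2^ad^{-1/2}\le1/2$, with $a$ a nonnegative integer.

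Let $\mathbb S_0=\mathbb S\cap q^\perp$ and $\pi(u)=\Pi u/|\Pi u|$. For $u,u'\in S_t$ we have
$$|\Pi u-\pi(u)|\le r,\qquad|u-\pi(u)|\le2r,\qquad|N(u,u')-N(\pi u,\pi u')|\le3\delta r.\tag{B.1}$$
With Lemma 5.2, this gives
$$\pi S_t\subset Z+3r\mathbb B+\operatorname{aco}\big(\Gamma\Pi N(\pi S_t\times\pi S_t)\big).$$

Condition on the initialization and on all $\Pi x_i$, $|q\cdot x_i|$ and $\zeta_i$. Since $h$ is even, this determines the labels. It therefore determines the functions $\psi_i=\psi(\cdot,\cdot;x_i,y_i)$ and $\Pi N$ on $\mathbb S_0\times\mathbb S_0$. The signs of the $q\cdot x_i$ remain independent and uniform.

The following events are determined by the conditioning and have high probability:

- $\Pi N$ is bounded by $\delta$ and $\delta$-Lipschitz on $\mathbb S_0\times\mathbb S_0$;
- $\max_i|q\cdot x_i|\le\ell$;
- $\sum_i(b\cdot x_i)^2\le Cn|b|^2$ for all $b\perp q$.

On these events, apply Lemma 5.3 with $X=\mathbb S_0$, $Y=Z+3r\mathbb B$ and $\Psi=\Gamma\Pi N$. It gives a set $\mathcal K$ that does not depend on the signs and contains $\pi S_t$. Since $r\sqrt d\ge1$, we have $\mathcal W(\mathcal K)\le C\Gamma\sqrt\ell\,r\sqrt d$.

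For $u,u'\in\mathbb S_0$, symmetry gives $\mathbb E[\psi\,(q\cdot x)]=0$. Hence
$$q\cdot N(u,u')=\sum_i\operatorname{sgn}(q\cdot x_i)\,\Lambda_i(u,u'),\qquad\Lambda_i=\frac1n|q\cdot x_i|\,\psi_i .$$
The map $\Lambda=(\Lambda_i)_{i\le n}$ into $\mathbb R^n$ has norm and Lipschitz constant at most $CM\ell/\sqrt n=C\delta/\sqrt d$.

A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. So Lemma D.2 bounds the conditional expectation of $\sup_{\mathcal K\times\mathcal K}|q\cdot N|$ by $C\Gamma\sqrt\ell\,\delta r$.

Changing one sign changes this supremum by at most $2M\ell/n$. By bounded differences, with high probability it exceeds its mean by at most $\ell\delta/\sqrt d\le\ell\delta r$. Finally, (B.1) transfers the bound from $\pi S_t$ to $S_t$. ∎

### B.5 Proof of Lemma 5.5

We work on the events of Lemmas 5.1 and 5.4. Put $\Delta_j=u_j-\bar u_j$ and
$$J_{jk}=(I-u_ju_j^\top)\,\mathbb E\big[\sigma'(u_j\cdot x)\sigma'(u_k\cdot x)xx^\top\big]\,(I-u_ku_k^\top).$$
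The block matrix $(J_{jk})$ is positive semidefinite, and its blocks have bounded norm.

Both $u_k$ and $\bar u_k$ are unit vectors, so $u_k\cdot\Delta_k=|\Delta_k|^2/2$. Taylor expansion of (4.1) in $u'$ therefore gives
$$F(u_j,u_k)-F(u_j,\bar u_k)=-J_{jk}\Delta_k+O(|\Delta_k|^2).$$
By (5.3), $\frac1m\sum_kF(u,\bar u_k)=F_t(u)+O(\ell/\sqrt m)$ uniformly in $u$. Hence
$$\dot\Delta_j=\big[F_t(u_j)-F_t(\bar u_j)\big]-\frac1m\sum_kJ_{jk}\Delta_k+O(\Delta^2+\mathcal E).\tag{B.2}$$

**Phase 1: $t\le T_1$.** Let $\Delta_j^w=w_j-\bar w_j$. We measure this error relative to the signal, by
$$\Xi(t)=\max_j\sup_{s\le t}|\Delta_j^w(s)|/\omega_s .$$
Both $\Delta$ and $\Xi$ are continuous and start at $0$. Suppose that $\Delta(t)\le\ell^{-5}$ and $\Xi(t)\le1$.

By (4.2), the bracket in (B.2) is $O(|\Delta_j^w|+\omega_t|\Delta_j|)$, which is $O(\ell^{-5}(\Xi+\Delta))$. Treat it as a forcing term. Lemma D.1 and $T\le C\ell$ give $\Delta\le C\ell^2(\ell^{-5}(\Xi+\Delta)+\mathcal E)$, and so
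$$\Delta\le C(\ell^{-3}\,\Xi+\ell^2\mathcal E).\tag{B.3}$$

For the signal direction, (4.1) gives $q\cdot F(u,u')=(1-w^2)g'(w)-\phi(u,u')$, where
$$\phi(u,u')=\kappa(u\cdot u')\,(q\cdot u'-w\,u\cdot u').$$
Using $|w_j|\le2\omega_t$, $|\bar w_k|\le\omega_t$ and both parts of (5.3), we get
$$\frac1m\sum_k\phi(u_j,\bar u_k)=\mathbb E_{u'\sim\rho_t}\phi(u_j,u')+O(\omega_t\mathcal E),$$
$$\phi(u_j,u_k)-\phi(u_j,\bar u_k)=\kappa_{jk}\Delta_k^w+O(\omega_t\Delta).$$

Lemma 5.4(b) with $r=2\omega_t$ bounds $q\cdot N$ by $C\Gamma\ell\delta\omega_t$. Also $|\xi_j|\le\delta\omega_t$. By Lemma 4.1, $v_t(w_j)-v_t(\bar w_j)=\lambda_j\Delta_j^w$ with $|\lambda_j|\le\lambda+C\omega_t^2$. Altogether,
$$\dot\Delta_j^w=\lambda_j\Delta_j^w-\frac1m\sum_k\kappa_{jk}\Delta_k^w+O\big(\omega_t(\Delta+\Gamma\ell\mathcal E)\big).$$

By Lemma D.1, the propagator of this system from $s$ to $t$ has norm at most $C\ell e^{\lambda(t-s)}$. Since $e^{\lambda(t-s)}\omega_s=\omega_t$, it follows that
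$$\Xi\le C\ell^2(\Delta+\Gamma\ell\mathcal E).\tag{B.4}$$

Substituting (B.3) into (B.4) gives $\Xi+\Delta\le C\Gamma\ell^4\mathcal E$. By the choice of $C_*$, this is strictly stronger than the two bounds we supposed. By continuity it holds on all of $[0,T_1]$.

**Phase 2: $T_1\le t\le T$.** By (4.2), $F_t$ is $C|D_t|$-Lipschitz. So the bracket in (B.2) equals $Q_j\Delta_j$ for a matrix $Q_j$ of norm at most $C|D_t|$. Lemma D.1 and (5.1) give
$$\Delta(t)\le\ell^C\big(\Delta(T_1)+\mathcal E+\Delta(t)^2\big).$$
As $\mathcal E$ is below a sufficiently large negative power of $\ell$, continuity gives $\Delta(T)\le2\ell^C(\Delta(T_1)+\mathcal E)$. ∎

### B.6 Proofs of Theorems 3.4 and 3.5

Let the *truncated velocity* of neuron $j$ be
$$\hat v_j=(I-u_ju_j^\top)\frac1{mn}\sum_{k,i}\psi(u_j,u_k;x_i,y_i)\,x_i .$$
For fixed $u,u'\in\mathbb S$, the probability that one of $|y|$, $|u\cdot x|$, $|u'\cdot x|$ exceeds $B$ is at most $Ce^{-c\ell^2}$. By Cauchy–Schwarz, $\hat v_j$ is therefore within $Ce^{-c\ell^2}$ of $\frac1m\sum_k(F+N)(u_j,u_k)$. So the flow $\dot u_j=\hat v_j$ is admissible, and Lemma 5.5 gives $\Delta(T)\le\ell^C\mathcal E\le1/\ell$.

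By Lemma 5.4(a), $|u_j(t)\cdot x_i|\le C\Gamma\ell\le B$ for all $i,j$ and $t\le T$. With high probability, also $|y_i|\le B$ for all $i$. The truncated flow thus solves (3.1), and by uniqueness it is the true flow.

By (F1), $\|f_{\hat\rho_t}-f_{\rho_t}\|^2$ is a linear combination, with bounded coefficients, of the numbers $|\mathbb E_{\hat\rho_t}u^{\otimes r}-\mathbb E_{\rho_t}u^{\otimes r}|^2$ for $r\le p$. By (5.3), each of these is $O(\Delta^2+\ell^2/m)$. Hence, for all $t\le T$,
$$L(\hat\rho_t)\le2L(\rho_t)+\|f_{\hat\rho_t}-f_{\rho_t}\|^2\le2L(\rho_t)+\ell^C\Big(\frac dn+\frac1m\Big).$$
This $C$ does not depend on $C_*$, so we may take $C_*\ge C$. Theorem 3.4 now follows from Theorem 3.3.

For Theorem 3.5, run projected gradient descent with the truncated velocities. Within each step, interpolate by $s\mapsto(u_j+s\hat v_j)/|u_j+s\hat v_j|$ for $0\le s\le\eta$. Since $\hat v_j$ is bounded and orthogonal to $u_j$, this curve has derivative $\hat v_j+O(\eta)$.

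The field $F+N$ is $C$-Lipschitz, so (5.2) holds with $|\xi_j|\le C\eta+Ce^{-c\ell^2}$. This is at most $M\ell/\sqrt n=\delta/\sqrt d$. The interpolated path is thus admissible and obeys the same bounds.

The truncation is inactive at every iterate, so by induction the iterates are those of the true algorithm. Iterate $\lfloor t/\eta\rfloor$ is within $C\eta\le\delta$ of the path at time $t$, which completes the proof. ∎

## C Proof of Proposition 3.6

**(a)** Theorem F.2 of Mahankali et al. states the following. Let $d$ be large and $n<d^k(8k)^{-3k-1}\ell^{-k-2}$. Then with probability at least $1/2$, every such kernel estimator has squared error at least $\frac34$ times the square of the $k$-th Legendre coefficient of $h$.

Take $k=2K$. The coefficient is $\sigma_{2K}\gamma_{2K}$. By (F2) and Jensen's inequality, $\gamma_{2K}\ge\gamma_2^K-O(1/d)\ge c$.

**(b)** By (F1), the squared distance between the targets with directions $q$ and $q'$ is $2\sum_k\sigma_k^2\gamma_k^2(1-P_k(q\cdot q'))$, summed over even $k$. When $q\cdot q'\ge0$, this is within constant factors of $|q-q'|^2$.

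Let $r^2=c'\min(1,d/n)$ with $c'$ small. A spherical cap of radius $O(r)$ contains $e^{cd}$ points at pairwise distance at least $r$. The corresponding data distributions have pairwise Kullback–Leibler divergence $O(nr^2)=O(c'd)$. Fano's inequality gives expected loss at least $cr^2$.

**(c)** The matrix $R=\mathbb E_\rho uu^\top-\gamma_2qq^\top$ has rank at most $m+1$ and trace $1-\gamma_2$. Since $P_2(t)=\frac d{d-1}(t^2-\frac1d)$, the degree-two part of $2L$ equals
$$\sigma_2^2\frac d{d-1}\Big(\|R\|_F^2-\frac{(\operatorname{tr}R)^2}d\Big).$$
The claim follows from $\|R\|_F^2\ge(\operatorname{tr}R)^2/(m+1)$. ∎

## D Toolbox

Bernstein's inequality, Gaussian concentration, bounded differences, the Sudakov–Fernique inequality and the norm bound for matrices with sub-Gaussian rows are all in Vershynin (2018).

**Lemma D.1 (Linear systems with positive semidefinite interaction).** *Let vectors $\theta_1,\dots,\theta_m$ solve*
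$$\dot\theta_j=Q_j(t)\theta_j-\frac1m\sum_kJ_{jk}(t)\theta_k .$$
*Suppose $\|Q_j(t)\|_{\rm op}\le a(t)$, $\|J_{jk}(t)\|_{\rm op}\le C$, and the block matrix $(J_{jk}(t))$ is positive semidefinite. Then for $s\le t$,*
$$\max_j|\theta_j(t)|\le\big(1+C(t-s)\big)\exp\Big(\int_s^ta\Big)\max_j|\theta_j(s)| .$$

*Proof.* Let $R^2=\frac1m\sum_j|\theta_j|^2$. Positive semidefiniteness gives $\dot R\le aR$, so $R(t)\le\exp(\int_s^ta)\max_j|\theta_j(s)|$. For each $j$ we have $\frac d{dt}|\theta_j|\le a|\theta_j|+CR$. Integrating gives the claim. ∎

Forcing terms are handled by Duhamel's formula.

**Lemma D.2 (Width of a Lipschitz image).** *If $\Psi$ maps $S\times S$ into a Euclidean space, is bounded by $a$ and is $a$-Lipschitz, then $\mathcal W(\Psi(S\times S))\le a(1+4\mathcal W(S))$.*

*Proof.* Let $X_\theta=\mathsf g\cdot\Psi(\theta)$ and fix $\theta_0\in S\times S$. By symmetry, $\mathbb E\sup_\theta|X_\theta|\le\mathbb E|X_{\theta_0}|+2\,\mathbb E\sup_\theta X_\theta$. The first term is at most $a$.

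The increments of $X$ are dominated by those of $(u,u')\mapsto a(\mathsf g_1\cdot u+\mathsf g_2\cdot u')$, where $\mathsf g_1,\mathsf g_2$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality then gives $\mathbb E\sup_\theta X_\theta\le2a\mathcal W(S)$. ∎
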